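# Catching Ghosts by Blocking Feedback: Near-Tight Regret Against Stateful Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with bandit feedback against $k$ experts, each of which is a machine with $S$ states that reacts to the rewards of its own actions. A forecaster that stops following such an expert loses track of its state. Feige, Koren and Tennenholtz (FOCS 2014) introduced this problem. They showed that the regret after $T$ rounds lies between $T/\log^{3/2}T$ and roughly $T/\log^{1/4}T$, leaving the exponent of the logarithm open.

We give a forecaster with regret $O(T\log(kS)/\log T)$. We also prove that every forecaster has regret $\Omega(T/\log T)$ against two experts with $O(\log^2T)$ states. For machines of polylogarithmic size above this threshold, the exponent is therefore $1$, and the minimax regret is determined up to a factor of $\log\log T$. For a constant number of states, the exponent is narrowed from $[1/4,3/2]$ to $[1,3/2]$.

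Both results adapt the guided feedback of Singla, Hassani and Krause, in which observations are discarded at random so that the remaining ones arrive at a prescribed rate.

## 1. Introduction

Many decision rules have memory. A pricing rule lowers its price after a failed sale, a router abandons a path after a delay, and a learning algorithm updates its parameters after each outcome. The next recommendation of such a rule depends on the rewards of its earlier recommendations. Under bandit feedback, these rewards are seen only while the rule is being followed. After one deviation, the rule's counterfactual trajectory is out of sight. This paper addresses the following question:

> *How well can we compete with an expert whose state we can no longer observe?*

### 1.1 Motivating Applications

Consider a platform choosing among several adaptive pricing rules. It wants to earn as much as the best rule would have earned had it been deployed from the first day. To compare the rules, it must interrupt them. It can restart an interrupted rule in any state, but it does not know which state the rule would have reached by itself.

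The same difficulty appears when the experts are learning algorithms. Singla et al. (2017) handle experts that continue to learn well from randomly thinned feedback. We make no assumption about learning behavior and only bound the number of states.

### 1.2 Experts with Hidden States: Challenges and Our Results

**The interaction model.** An oblivious adversary fixes the rewards. Each expert is a known automaton whose state determines its action and whose reward determines its next state. The forecaster observes only the reward of the action it plays.

**The notion of regret.** The benchmark is the total reward of the best expert, run without interruption.

**Challenges.** The forecaster can guess an expert and a state, and follow the resulting trajectory. It cannot tell whether the guess was right, and it cannot return to a trajectory it has left. Two guesses are necessarily tried at different times, while rewards may drift at every time scale.

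**Guided feedback.** In the algorithm of Singla et al. (2017), an expert selected with probability $p$ keeps its feedback with probability proportional to $1/p$. Its feedback then arrives at a constant rate, whatever the forecaster has seen. We use this device on both sides of the game.

**Hardness result.** We construct trajectories whose relative quality is governed by a hidden rotating phase. The adversary blocks a small fraction of each trajectory's rewards. The blocking probabilities make the law of the remaining fluctuations *exactly* independent of the phase. This yields regret $\Omega(T/\log T)$ with $O(\log^2T)$ states (Theorem 1).

**Achieving near-matching guarantees.** Our forecaster filters guesses at geometrically increasing time scales. At each scale it discards one run and uses that run to normalize a coin, so that guesses survive at a nearly constant rate. Its regret is $O(T\log(kS)/\log T)$ (Theorem 2).

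**Connections to the existing results.** The closest work is that of Feige et al. (2017), whose bounds are the best we know of.

| | Feige et al. (2017) | This paper |
|---|---|---|
| Upper bound | $\mathrm{poly}(kS)\cdot T\log\log T/\log^{1/4}T$ | $\log(kS)\cdot T/\log T$ |
| Lower bound | $T/\log^{3/2}T$, for constant $k,S$ | $T/\log T$, for $k=2$ and $S=O(\log^2T)$ |

Our upper bound is sublinear whenever $kS=T^{o(1)}$. Our lower bound needs $S$ to grow with $T$, so it does not close the gap for constant $S$.

## 2. The Model

There are three kinds of participants: an adversary, a forecaster, and $k\ge2$ experts. We write $[S]=\{1,\dots,S\}$.

### 2.1 Specification of the Interaction

The horizon $T$ and a finite action set $\mathcal A$ are known.

> **Protocol 1: The interaction between the adversary and the forecaster**
>
> The adversary privately fixes functions $r_1,\dots,r_T:\mathcal A\to[0,1]$. For $t=1,\dots,T$:
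> 1. The forecaster chooses $a_t\in\mathcal A$, possibly at random.
> 2. It receives and observes $r_t(a_t)$.

### 2.2 Specification of the Experts

An expert consists of an initial state in $[S]$, an action map $[S]\to\mathcal A$, and a transition map $[S]\times[0,1]\to[S]$. In each round it plays the action of its state. It then applies the transition map to its state and its reward. The forecaster knows these descriptions.

A *ghost* is a pair consisting of an expert and a state. To *follow* a ghost is to play its action and update its state with the observed reward, round after round.

### 2.3 Our Objective: Minimax Regret

Let $a_t^j$ be the action of expert $j$ in round $t$ when it runs from its initial state without interruption. The regret is

$$
\mathrm{Reg}(T)=\max_{j\in[k]}\sum_{t=1}^T r_t(a_t^j)-\mathbb E\sum_{t=1}^T r_t(a_t).
$$

Let $\mathrm{Reg}^*(T,k,S)$ be the minimax regret for the hardest action set and the hardest collection of $k$ experts with $S$ states.

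## 3. Hardness Result

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that, for all sufficiently large $T$, all $k\ge2$ and all $S\ge C_0\log^2T$,*

$$
\mathrm{Reg}^*(T,k,S)\ \ge\ c_0\,\frac{T}{\log T}.
$$

Appendix A contains the proof. Here is an informal outline.

The rounds are the leaves of a binary tree of height $L\approx\log_2T$. Ghosts travel in *lanes*, which share a noise process with fluctuations at every scale. The names of the states are shuffled in every round, so a forecaster that leaves its lane lands in a random one.

The lanes have equally spaced phases on a circle. A lane of phase $x$ has an advantage of order $\cos(x)/L$. Small advantages can normally be detected by restarting many times and keeping a guess only if its rewards look high at scale after scale. To prevent this, we rotate the phases from one scale to the next, in a direction correlated with the noise. The evidence collected over the scales then telescopes to a difference of two values of $\sin x$, which is bounded.

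The rotation creates a new leak, because the law of a lane's fluctuations depends slightly on its phase. A long stay could reveal the phase. Guided blocking removes this dependence exactly, and costs the best expert only a small fraction of its advantage.

## 4. Our Algorithm GuidedChase

### 4.1 Guided Survival

Suppose a guess has just earned average reward $z$. We would like to keep it with a probability that increases with $z$, for example in proportion to $e^{\eta z}$. The survival rate would then depend on the current level of rewards, which the adversary controls.

The guided-feedback remedy is to divide by the actual rate. Here that rate is unknown, so we estimate it from an independent run, which is then discarded. Each guess survives with probability close to $1/2$, and the analysis controls the deviation. We also add a correction that favors guesses whose rewards have risen and penalizes large changes.

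### 4.2 Algorithm GuidedChase

The procedure $\mathrm{Run}(s)$ lasts exactly $3^s$ rounds. It returns the current ghost, a score $z\in[0,1]$, and a score change $\Delta\in[-1,1]$.

> **Algorithm 2: GuidedChase**, with parameter $\varepsilon>0$
>
> **Run(0).** Pick a uniformly random ghost and follow it for one round, earning $z$. Return the updated ghost, $z$, and $\Delta=0$.
>
> **Run($s+1$).**
> 1. Call $\mathrm{Run}(s)$. Record its score $z_1$ and discard its ghost.
> 2. Call $\mathrm{Run}(s)$ again, obtaining a ghost, a score $z_2$ and a change $\Delta_2$.
> 3. Set $\xi=\varepsilon^3(z_2-z_1)+\varepsilon^2(\Delta_2-\Delta_2^2)$ and draw $K\sim\mathrm{Bernoulli}(e^{\xi}/2)$.
> 4. If $K=1$, follow this ghost for $3^s$ more rounds, with average reward $h$. Return the updated ghost, $z=h$ and $\Delta=h-z_2$.
> 5. If $K=0$, call $\mathrm{Run}(s)$ a third time. Return its ghost, its score $z_3$, and $\Delta=0$.
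>
> **Main loop.** Let $L=\lfloor\frac12\log_3T\rfloor$. Draw $s$ uniformly from $\{0,\dots,L-1\}$ and a starting round uniformly from $[3^s]$. From that round on, call $\mathrm{Run}(s)$ repeatedly while a full call fits. Play arbitrarily in the other rounds.

### 4.3 Theoretical Guarantees

**Theorem 2.** *There are absolute constants $\varepsilon,C>0$ such that, for all $T\ge9$, all collections of $k\ge2$ experts with $S$ states, and all reward sequences, GuidedChase satisfies*

$$
\mathrm{Reg}(T)\ \le\ C\,\frac{T\log(kS)}{\log T}.
$$

The proof is in Appendix B. Informally, the $L$ time scales act as rounds of a multiplicative-weights algorithm. Regret at one scale increases the probability of holding the best expert's ghost at the next. A bounded reward sequence has bounded total squared variation across scales. As a result, the per-round regrets of all $L$ scales sum to $O(\log(kS))$. We have not optimized the constants.

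Together, the two theorems give the following.

**Corollary 3.** *If $k\ge2$, $S\ge C_0\log^2T$ and $kS\le(\log T)^{O(1)}$, then*

$$
\Omega\!\left(\frac{T}{\log T}\right)\ \le\ \mathrm{Reg}^*(T,k,S)\ \le\ O\!\left(\frac{T\log\log T}{\log T}\right).
$$

## 5. Background and Related Work

### 5.1 Background

**Expert advice with bandit feedback.** When each expert's recommendation is available in every round, regret of order $\sqrt T$ is achievable (Auer et al., 2002). In our setting the recommendations themselves become unavailable.

**Stateful policies.** The model and the strategy of guessing a state are due to Feige et al. (2017). So is the use of randomly permuted actions whose rewards encode the next state. Their upper bound goes through a *hidden bandit* problem that also permits adaptive decoy rewards. Our upper bound concerns the oblivious model of Section 2 and does not cover that variant.

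### 5.2 Related Work

**Experts that learn.** Maillard and Munos (2011) and Agarwal et al. (2017) combine learning algorithms by reweighting their feedback. Singla et al. (2017) discard feedback instead, and that is the idea we adapt.

**Counterfactual benchmarks.** De Farias and Megiddo (2006) and Arora et al. (2012) study environments that react to the forecaster. Here the environment is oblivious and the memory belongs to the experts.

**Multi-scale arguments.** Multi-scale noise was used for bandit lower bounds by Dekel et al. (2014) and Feige et al. (2017). The fact that a bounded sequence varies little at most scales underlies the results of Drucker (2013), Feige et al. (2017), and Qiao and Valiant (2019).

**Other tools.** Our correction $\Delta-\Delta^2$ is modeled on the optimistic, variation-corrected weights of Steinhardt and Liang (2014). The posterior calculation in Appendix A uses standard sum-product messages (Kschischang et al., 2001).

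## 6. Conclusions

For stateful experts of polylogarithmic size with at least $C_0\log^2T$ states, the minimax regret is $T/\log T$ up to a factor of $\log\log T$. Randomly discarding observations helps the forecaster control its time scales, and helps the adversary conceal the best trajectory.

Two questions remain. The first is whether a constant number of states already forces regret $\Omega(T/\log T)$. The second is the exact dependence on $kS$.

## Appendix A. Proof of Theorem 1

Notation is local to each appendix. We construct two fixed experts and a random reward sequence. Larger values of $k$ and $S$ are handled by duplicating experts and adding unused states.

Let $L=\lfloor\log_2T\rfloor$. All rewards after round $2^L$ are zero. For a small absolute constant $c>0$, set

$$
n=2\lceil10\sqrt L\rceil,\qquad \alpha=\frac{2\pi}{n},\qquad \gamma=c^2\alpha,\qquad \kappa=c^3\alpha^4 .
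$$

Then $\alpha^2L\le1/10$ and $\alpha^2=\Omega(1/L)$. Let $\mathcal C$ be the set of multiples of $\alpha$ modulo $2\pi$. Since $n$ is even, $\pi\in\mathcal C$.

Constants in $O(\cdot)$ are independent of $c$ and $L$. We write $F=O^*(b)$ if $F$ and its partial derivatives of order at most two are uniformly $O(b)$. Phases are treated as real variables when we differentiate.

### Step 1. Noise and phases

Let $p(u)=e^{-u}/(1+e^{-u})^2$ be the logistic density, which has mean zero and variance $\pi^2/3$. Put

$$
\vartheta(u)=-p'(u)/p(u)=\tanh(u/2),\qquad P(\xi)=p(\xi_1)p(\xi_2).
$$

The function $\vartheta$ and each of its derivatives are bounded.

Let $\mu$ be the law on $\{\alpha,-\alpha,\pi\}$ with $\mu(\pi)=\alpha^2/4$ and $\mu(\alpha)=\mu(-\alpha)$. Set $e(\pm\alpha)=\pm1$ and $e(\pi)=0$. For $\xi\in\mathbb R^2$ and $\delta=(\delta_1,\delta_2)$, define the joint density

$$
f(\xi,\delta)=P(\xi)\,\mu(\delta_1)\mu(\delta_2)\Big(1+\tfrac14\big[e(\delta_2)\vartheta(\xi_1)-e(\delta_1)\vartheta(\xi_2)\big]\Big).
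$$

Its marginals are $P$ and $\mu\otimes\mu$. Call $\delta$ *large* if one of its coordinates is $\pi$, and *small* otherwise.

Let $\rho=\mathbb E_{d\sim\mu}\cos d$, so that $\rho\ge1-\alpha^2$ and $\rho^L\ge0.9$. Define $g_h(x)=\gamma\rho^h\cos x$. Then

$$
\mathbb E_{d\sim\mu}\,g_{h-1}(x+d)=g_h(x). \tag{1}
$$

Identify the rounds with the leaves of a complete binary tree of height $L$. Each node $v$ carries $w_v\in\mathbb R$ and $\psi_v\in\mathcal C$. At the root, $w\sim p$ and $\psi=0$. Each internal node $v$ independently draws $(\xi,\delta)\sim f$, and its $i$-th child receives $(w_v+\xi_i,\psi_v+\delta_i)$. Each leaf $t$ also draws an independent $\zeta_t\sim p$.

The *lanes* are the elements $j\in\mathcal C$. At a node $v$ of height $h$, lane $j$ has *phase* $\psi_v+j$ and *level*

$$
\ell_v(j)=w_v+g_h(\psi_v+j).
$$

Its *signal* in round $t$ is $\ell_t(j)+\zeta_t$.

### Step 2. Guided blocking

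Fix a node of height $h\ge1$ and a lane of phase $x$ at that node. Put $D(x,d)=g_{h-1}(x+d)-g_h(x)$. The increments of the lane's level from the node to its two children are $o_i=\xi_i+D(x,\delta_i)$. Let $q_x$ be the density of $o=(o_1,o_2)$.

**Lemma 4.** *There is a probability density $Q_h$, independent of $x$, such that $q_x(o)/Q_h(o)=1+O^*(c^4\alpha^5)$ as a function of $(x,o)$.*

*Proof.* Write $\gamma'=\gamma\rho^{h-1}$. We have

$$
D(x,\pm\alpha)=\mp\gamma'\alpha\sin x+O^*(\gamma\alpha^2),\qquad D(x,\pi)=-2\gamma'\cos x+O^*(\gamma\alpha^2).
$$

Using (1) and $\mu(\pi)=\alpha^2/4$, we obtain

$$
\mathbb E_\mu D=0,\qquad \mathbb E_\mu D^2=\gamma'^2\alpha^2+O^*(\gamma^2\alpha^3),\qquad \mathbb E_\mu[eD^2]=O^*(\gamma^2\alpha^3).
$$

Let $D_i=D(x,\delta_i)$, and expand $q_x(o)=\sum_\delta f(o-(D_1,D_2),\delta)$ by Taylor's formula with integral remainder. The terms are as follows.

- The term of order zero is $P(o)$.
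- The term of order one is $\frac14\mathbb E_\mu[eD]\,\big(\partial_1[P\vartheta(o_2)]-\partial_2[P\vartheta(o_1)]\big)$. It vanishes, since both derivatives equal $-P\vartheta(o_1)\vartheta(o_2)$.
- The mixed term of order two vanishes, since each of its summands has a factor $\mathbb E_\mu D$.
- The other terms of order two sum to $\frac12\gamma'^2\alpha^2(\partial_1^2+\partial_2^2)P+P\cdot O^*(\gamma^2\alpha^3)$.
- The remainder is $P\cdot O^*(\gamma^3\alpha^2)$. Indeed, $D_i=O^*(\gamma\alpha)$ for small $\delta$, while large $\delta$ have mass $O(\alpha^2)$ and satisfy $D_i=O^*(\gamma)$.

The bounds relative to $P$ hold because all derivatives of $\log f$ in $\xi$ are bounded. Take

$$
Q_h=P+\tfrac12\gamma'^2\alpha^2(\partial_1^2+\partial_2^2)P .
$$

This function integrates to one, and $Q_h/P=1+O^*(\gamma^2\alpha^2)$, so it is positive for small $c$. ∎

Define the guiding probability

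$$
A(x,o)=(1-\kappa)\,\frac{Q_h(o)}{q_x(o)}.
$$

By Lemma 4,

$$
1-A(x,o)=\kappa\big(1+O^*(c\alpha)\big), \tag{2}
$$

so $0<A<1$ for small $c$. Given the tree, each internal node independently *passes* each lane with probability $A(x,o)$ and otherwise *blocks* it. Two facts hold exactly, for every phase. The lane is blocked with probability $\kappa$, and, given that it passes, its increments have density $Q_h$.

### Step 3. The experts and the rewards

Let $m=\lceil1/(c\alpha)\rceil$. An *internal state* is a triple

$$
(j,h,i)\in\mathcal C\times\{0,\dots,L\}\times[m].
$$

There are $S_0=n(L+1)m$ internal states, which is at most $C_0\log^2T$ once $c$ is fixed. We call $h$ the *status*. Status $0$ means awake. Status $h\ge1$ means asleep until the end of the current node of height $h$.

The successor of $(j,h,i)$ from round $t$ to round $t+1$ keeps $j$ and $i$. If the state is asleep and its node also contains $t+1$, it keeps its status. Otherwise the new status is the largest height of a node that begins at $t+1$ and blocks $j$, or $0$ if there is none.

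Let $\sigma=\alpha/20$, and let $\chi(u)$ be $1/2+u$ clipped to $[0,1]$. The *value* of an internal state in a given round is $\frac12\chi(\sigma\cdot\text{signal})$ if it is awake, and $0$ if it is asleep.

In every round $t\ge2$, assign the names $1,\dots,S_0$ to the internal states by an independent uniform bijection. For round $1$, draw $J$ uniformly from $\mathcal C$. Give names $1$ and $2$ to $(J,0,1)$ and $(J+\pi,0,1)$, and assign the remaining names uniformly.

The actions are the names. If a name has value $b$ and its successor is named $a'$, its reward is

$$
\frac{\lfloor Tb\rfloor}{T}+\frac{a'-1}{S_0T}.
$$

In round $2^L$, take $a'=1$. This reward lies in $[0,1]$, differs from $b$ by at most $1/T$, and determines $a'$. Both experts have state set $[S_0]$, play their state, and decode their next state from the reward. They start in states $1$ and $2$. Measuring regret with values instead of rewards changes it by at most $2$.

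It suffices to consider the following more informative game. In each round $t\ge2$:

1. The forecaster sees the *arrival status*, which is the status of the successor of the state it last played.
2. It either *stays* with that successor or *switches* to a uniformly random one of the other $S_0-1$ states.
3. It sees the status of the state it plays and, if that state is awake, its signal.

Any forecaster for the original game can be simulated in this one, because the names are freshly randomized in each round. Whichever name is played in round $1$, its lane is uniform and independent of its status and of the tree. We count round $1$ as a switch from an independent uniform dummy lane with arrival status $L+1$.

Call a node *tested* if the arrival status in its first round is at most its height. A tested internal node blocks the arriving lane exactly when equality holds. Arrival statuses reveal no other blocking decisions.

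**Lemma 5.** *Suppose a ghost arrives at a tested node $v$ in lane $j$ and is followed throughout $v$. Given $w_v$, $\psi_v$ and $j$, the law of the statuses and signals observed in $v$ depends only on $\ell_v(j)$.*

*Proof.* We use induction on the height $h$. At a leaf, the signal is $\ell_v(j)+\zeta_v$. At an internal node, the lane is blocked with probability $\kappa$ and then sleeps throughout $v$. Otherwise its increments have density $Q_h$ and both children are tested. The randomness within the two subtrees is independent, so the induction hypothesis applies to each. ∎

A ghost followed throughout an untested node sleeps throughout that node, so the same conclusion holds there.

### Step 4. The posterior as a product of local weights

Fix a round $t\le 2^L$, and let $X_t$ be the phase, at leaf $t$, of the lane played in that round. Steps 4–6 prove that

$$
|\mathbb E\cos X_t|=O(c). \tag{3}
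$$

We may assume that the forecaster never switches after round $t$, since this does not change the law of $X_t$.

A *stay* is the period from one switch until the next. Call a node *open* if it contains a switch or round $t$, and *closed* otherwise. The *in-lane* of a node is the lane arriving in its first round. Its *out-lane* is the lane played in its last round. These two lanes coincide for a closed node.

We condition on the forecaster's transcript. For every open node and every child of an open node, we also condition on

$$
\bar\ell_v=\tfrac12\big(\ell_v(\text{in-lane})+\ell_v(\text{out-lane})\big).
$$

After integrating out the interiors of the closed nodes, the remaining unknowns are the lanes of the stays, the dummy lane, and the vectors $\delta$ at open internal nodes. Given these unknowns, the change of variables from $w_v$ to $\bar\ell_v$ is a translation. The probabilities of the forecaster's decisions depend only on the transcript. The posterior of the unknowns is therefore proportional to the product of the following weights. In each case, $x$ and $z$ are the phases of the in-lane and the out-lane at the node in question.

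- **The prior of the root** has weight $p\big(\bar\ell_{\mathrm{root}}-\frac12(g_L(x)+g_L(z))\big)$.

- **A closed child of an open node** has weight proportional to $\mathbf 1\{x=z\}$, by Lemma 5.

- **An open leaf $v$** has weight
$$
U(x,z)\;p\big(\text{signal}-\bar\ell_v-\tfrac12(g_0(z)-g_0(x))\big).
$$
The second factor is omitted if the played state is asleep. At a switch, $U=1-\mathbf 1\{x=z\}/m$ if the arrival status equals the played status, and $U=1$ otherwise. If $t$ is not a switch, then $U=\mathbf 1\{x=z\}$ at leaf $t$.

- **An open internal node $v$** of height $h$ also involves a middle lane, which is the out-lane of its left child and the in-lane of its right child. Let $y$ be the phase of this lane at $v$. Let $u_i$ be the value of $\bar\ell$ at child $i$ minus $\bar\ell_v$. Then $\xi=u-d$, where
$$
\begin{aligned}
d_1&=\tfrac12\big[g_{h-1}(x+\delta_1)+g_{h-1}(y+\delta_1)-g_h(x)-g_h(z)\big],\\
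d_2&=\tfrac12\big[g_{h-1}(y+\delta_2)+g_{h-1}(z+\delta_2)-g_h(x)-g_h(z)\big].
\end{aligned}
$$
The weight is $f(u-d,\delta)$. If $v$ is tested, this is multiplied by $A(x,o)$ or $1-A(x,o)$, according to the outcome, where $o_i=u_i-d_i+D(x,\delta_i)$.

View the edge above a node as carrying the in-phase and out-phase at that node. The edge above the root leads to its prior. The three edges at an open internal node then carry

$$
(x,z),\qquad (x+\delta_1,\,y+\delta_1),\qquad (y+\delta_2,\,z+\delta_2).
$$

Each of the three lanes appears on exactly two edges. To express phases *in the frame of an edge* means to add that edge's shift, namely $0$, $\delta_1$ or $\delta_2$, to all three phases.

### Step 5. The evidence telescopes

Let $\Phi_h(x)=2c^2\rho^h\sin x$, so that $\alpha\Phi_h'=2g_h$. For a node $v$ of height $h$, put $B_v=\Phi_h(x)-\Phi_h(z)$. Adjust the weights as follows:

- Multiply the weight of an open internal node $v$, with children $v_1,v_2$, by $\exp(B_v-B_{v_1}-B_{v_2})$.
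- Multiply the weight of an open leaf $v$ by $\exp(B_v)$.
- Multiply the prior by $\exp(-B_{\mathrm{root}})$.

Since $B_v=0$ at closed nodes, the product of all weights is unchanged.

**Lemma 6.** *Fix an open internal node, and write $(x,y,z)$ for its phases in the frame of any one of its edges. Its adjusted weight is proportional to*

$$
\nu(\delta)\,\exp\big(E_\delta(x,y,z)+b(x)\big).
$$

*Here $\nu$ is a probability law that does not depend on the phases and gives mass $O(\alpha^2)$ to large $\delta$. The function $b$ is zero unless the node is tested and blocks its in-lane. The following bounds hold, also for first derivatives in the phases:*

$$
b=O(c\alpha),\qquad
E_\delta=\begin{cases}O(c\alpha)&\delta\text{ small},\\ O(c)&\delta\text{ large},\end{cases}
\qquad \sum_\delta\nu(\delta)E_\delta=O(c\alpha^2).
$$

*Proof.* First use the frame of the edge above the node. Take $\nu(\delta)=f(u,\delta)/P(u)$. Abbreviate $g=g_h$, $e_i=e(\delta_i)$ and $\vartheta_i=\vartheta(u_i)$.

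We begin with the blocking factor. By (2), the logarithm of a passing factor is $O^*(\kappa)$. For a blocking factor, set $b(x)=\log\big((1-A(x,u))/\kappa\big)=O^*(c\alpha)$. Since $o-u=O^*(\gamma)$, replacing $o$ by $u$ changes the logarithm by $O(c\alpha\gamma)$, and the same bound holds for its first derivatives in the phases. In both cases the leftover term is $O(c\alpha^2)$, together with its first derivatives. It meets every required bound in every frame, so we omit it below.

For large $\delta$ we have $E_\delta=O^*(c^2)$, because $d=O^*(\gamma)$ and $\Phi_h=O^*(c^2)$.

For small $\delta$ we have $d=d^\circ+O^*(\gamma\alpha)$, where

$$
d^\circ=\tfrac12\big(g(y)-g(z),\ g(y)-g(x)\big).
$$

Also, $\Phi_{h-1}(x+\delta_i)=\Phi_h(x)+2e_ig(x)+O^*(c^2\alpha^2)$. Hence $E_\delta=H_\delta+O^*(c\alpha^2)$, where

$$
H_\delta=-d^\circ\cdot\nabla_u\log f(u,\delta)-2e_1\big(g(x)-g(y)\big)-2e_2\big(g(y)-g(z)\big).
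$$

This formula defines $H_\delta=O^*(\gamma)$ for every $\delta$. From the definition of $f$,

$$
\mathbb E_\nu\nabla_u\log f=-(\vartheta_1,\vartheta_2),\qquad
\mathbb E_\nu(e_1,e_2)=\tfrac14\big(1-\tfrac{\alpha^2}{4}\big)(-\vartheta_2,\vartheta_1).
$$

The leading terms therefore cancel:

$$
\mathbb E_\nu H_\delta=\frac{\alpha^2}{8}\Big[\vartheta_1\big(g(y)-g(z)\big)+\vartheta_2\big(g(y)-g(x)\big)\Big]=O^*(\gamma\alpha^2).
$$

Large $\delta$ contribute $O^*(c\alpha^2)$ to $\mathbb E_\nu(E_\delta-H_\delta)$. This proves the lemma in the first frame.

To pass to the frame of child $i$, substitute $(x-\delta_i,y-\delta_i,z-\delta_i)$ and absorb $b(x-\delta_i)-b(x)$ into $E_\delta$. By the bounds on second derivatives, $E_\delta$ and its first derivatives change by $O(c\alpha^2)$ for small $\delta$. For large $\delta$ they change by $O(c)$. All the stated bounds persist. ∎

### Step 6. The current phase stays hidden

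Orient the tree of open nodes toward leaf $t$. The *message* $M(a,a')$ on an edge is the product of the adjusted weights on the side away from $t$, summed over the unknowns on that side, given that the edge carries the phases $(a,a')$. The *slope* of $M$ in its first argument is

$$
\max_{a,a'\in\mathcal C}\ \frac{|\log M(a+\alpha,a')-\log M(a,a')|}{\alpha},
$$

and its slope in the second argument is defined in the same way.

**Lemma 7.** *For sufficiently small $c$, every message is positive and has slope $O(c)$ in each argument.*

*Proof.* The initial messages come from the prior and from the switch leaves other than $t$. Their density factors and adjustments have slope $O(c^2)$. The factor $U$ is positive and has slope at most $2/(m\alpha)\le2c$.

Now consider an open internal node, and assume inductively that its incoming messages are positive with slopes at most $1$. Work in the frame of the outgoing edge, which carries $(a,a')$. Call the third phase $a''$. The outgoing message is obtained by multiplying the weight of Lemma 6 by the incoming messages, and summing over $a''$ and $\delta$. In particular, it is positive.

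If one incoming edge leads to a closed node, it contributes no message and instead identifies $a''$ with $a$ or with $a'$. At most one incoming edge is of this kind. Indeed, either the edge above the node is incoming, or the node does not contain $t$ and has a child containing a switch.

Increase $a$ by $\alpha$, moving $a''$ with it if the two are identified. Exactly one argument of one incoming message changes, and that argument belongs to the same stay as $a$. If its slope is $\Lambda$, this changes each summand by a factor in $[e^{-\Lambda\alpha},e^{\Lambda\alpha}]$. The factor $e^b$ changes only if this stay is the blocked in-lane of the node, and in that case it changes by $e^{O(c\alpha^2)}$.

It remains to account for the change $\Gamma_\delta$ in $E_\delta$. By Lemma 6,

$$
\Gamma_\delta=O(c\alpha^2)\ \text{ for small }\delta,\qquad
\Gamma_\delta=O(c\alpha)\ \text{ for large }\delta,\qquad
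\mathbb E_\nu\Gamma_\delta=O(c\alpha^3).
$$

Fix $a''$, and let $\omega$ be the law on $\delta$ proportional to the original summands. For small $\delta$, the arguments of the incoming messages are shifted by at most $2\alpha$. For large $\delta$, they are shifted by at most $\pi$ around the circle. The slope assumption and Lemma 6 give $\omega(\delta)=\nu(\delta)(1+O(\alpha))$ for small $\delta$, and $\omega(\delta)=O(\nu(\delta))$ for large $\delta$. Thus

$$
\mathbb E_\omega e^{\Gamma_\delta}
=1+\mathbb E_\nu\Gamma_\delta+O(\alpha\cdot c\alpha^2)+O(\alpha^2\cdot c\alpha)
=1+O(c\alpha^3).
$$

So the outgoing slope in $a$ is at most $\Lambda+O(c\alpha^2)$, with an additional $O(c\alpha)$ if this stay is the blocked in-lane. The same argument applies to $a'$.

Trace this inequality back to an initial message. The trace concerns a single stay and follows a simple path, which has at most $2L$ internal nodes. The additional term occurs at most once along it. To see this, note that all open nodes having this stay as their in-lane contain the leaf where the stay is abandoned, or leaf $t$ if it is the last stay. These nodes are therefore nested. Once one of them blocks the lane, those below it are untested.

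The slope is consequently at most $O(c)+2L\cdot O(c\alpha^2)+O(c\alpha)=O(c)$. For small $c$ this is at most $1$, which closes the induction. ∎

The posterior of the two phases at leaf $t$ is proportional to the incoming message times the adjusted weight of that leaf. If $t$ is a switch, this product varies by a factor of $e^{O(c)}$ over $\mathcal C^2$. Otherwise it is supported on the diagonal and varies by a factor of $e^{O(c)}$ there. In both cases, the posterior of $X_t$ is within a factor of $e^{O(c)}$ of uniform. This proves (3).

### Step 7. Putting it together

Let $W_t=w_t+\zeta_t$, which is a sum of $L+2$ independent logistic variables. Its variance is at most $10L$, so Chebyshev's inequality gives $\Pr(|\sigma W_t|>1/4)\le0.04$.

Put $\beta=\sigma\gamma=c^2\alpha^2/20$. For every phase $x$,

$$
\big|\chi(\sigma W_t+\beta\cos x)-\chi(\sigma W_t)-\beta\cos x\big|\le\beta\,\mathbf 1\{|\sigma W_t|>1/4\}.
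$$

Sleeping only lowers values. By (3), twice the forecaster's expected value in round $t$ is therefore at most

$$
\mathbb E\chi(\sigma W_t)+\beta\big(0.04+O(c)\big).
$$

Of the two experts, choose one whose lane has nonnegative cosine at the root. By (1), the expected cosine of its phase at leaf $t$ is

$$
\rho^L\,\mathbb E|\cos J|\ \ge\ 0.9\,\mathbb E\cos^2J\ =\ 0.45 .
$$

It is asleep in round $t$ with probability at most $L\kappa\le2c\beta$. Twice its expected value is therefore at least

$$
\mathbb E\chi(\sigma W_t)+\beta(0.41-2c).
$$

Fix $c$ small enough that these two bounds differ by at least $\beta/4$. The expected regret is then at least $2^L\beta/8-2=\Omega(T/\log T)$. Hence, for every forecaster, some fixed reward sequence forces this regret. ∎

## Appendix B. Proof of Theorem 2

Let $N=kS$. Constants in $O(\cdot)$ are absolute and independent of $\varepsilon$, which we take sufficiently small.

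### Step 1. Averaging over starting times

The adversary is oblivious, so the reward and the successor of each ghost in each round are fixed. Call the trajectory of the best expert the *reference*. Let $y_t$ be its reward, and let $R=\frac1T\sum_t y_t$.

For the analysis, extend the instance periodically, sending every ghost to the reference's initial ghost after round $T$. The reference is then periodic, and runs that finish by round $T$ are unaffected.

Start $\mathrm{Run}(s)$ at a uniform time $t\in\mathbb Z_T$. Let $z,\Delta$ be its outputs, and let $X$ be its average reward. Define $f_s(t)=\mathbb E[z\mid t]$ and

$$
Y_s=\mathbb EX,\qquad Z_s=\mathbb Ez,\qquad m_s=\mathbb E\Delta,\qquad d_s=\mathbb E\Delta^2,
$$

$$
V_s=\mathbb E\,\mathrm{Var}(z\mid t),\qquad \tau_s=\mathbb E\big(f_s(t+3^s)-f_s(t)\big)^2,\qquad v_s=2V_s+\tau_s .
$$

Given $s$, each round $t\le T-3^s+1$ begins a call of the main loop with probability $3^{-s}$. The expected total reward is thus at least $TY_s-3^s$. Therefore

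$$
\mathrm{Reg}(T)\le\frac TL\sum_{s<L}(R-Y_s)+\sqrt T. \tag{4}
$$

Inside $\mathrm{Run}(s+1)$, imagine that the third call is generated even when it is not used. The three calls are independent given $t$, and each has a uniformly distributed starting time. Hence

$$
\mathbb E(z_2-z_1)^2=\mathbb E(z_3-z_2)^2=v_s .
$$

Write $a=e^\xi/2$ for the survival probability, and $z',\Delta',X'$ for the quantities of $\mathrm{Run}(s+1)$. We have $|\xi|\le3\varepsilon^2$, and

$$
z'=\tilde z+\Delta',\qquad\text{where }\tilde z=Kz_2+(1-K)z_3 .
$$

Let $V,\tau,v$ be the sums of $V_s,\tau_s,v_s$ over $0\le s<L$, and let $d=\sum_{s\le L}d_s$. Let $\Xi$ be the sum over $s<L$ of $\mathbb E\xi^2$ in $\mathrm{Run}(s+1)$. Since $|\Delta-\Delta^2|\le2|\Delta|$,

$$
\Xi\le2\varepsilon^6v+8\varepsilon^4d. \tag{5}
$$

### Step 2. The probability of holding the reference

For $b\in\{0,1\}^s$, define an event $\mathcal E_s(t,b)$ for $\mathrm{Run}(s)$ started at time $t$:

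- $\mathcal E_0(t)$ is the event that the chosen ghost is the reference.
- $\mathcal E_{s+1}(t,(b,1))$ is the event that the second call satisfies $\mathcal E_s(t+3^s,b)$ and $K=1$.
- $\mathcal E_{s+1}(t,(b,0))$ is the event that $K=0$ and the third call satisfies $\mathcal E_s(t+2\cdot3^s,b)$.

On each of these events, the returned ghost is the reference. Events with different $b$ are disjoint. With $t$ and $b$ uniform, Jensen's inequality gives

$$
\lambda_s:=\mathbb E_{t,b}\log\big(2^s\Pr\mathcal E_s(t,b)\big)\le0,\qquad\lambda_0=-\log N .
$$

On $\mathcal E_s(t,b)$, the outputs are deterministic numbers $z^*,\Delta^*$. The score $z^*$ is the average of $y$ over a final window of the run, whose length depends only on $b$. The change $\Delta^*$ is either zero or the difference between averages of $y$ over two adjacent windows, whose positions relative to $t$ depend only on $b$. Averaging over $t$ gives $\mathbb Ez^*=R$ and $\mathbb E\Delta^*=0$. Let $d_s^*=\mathbb E_{t,b}(\Delta^*)^2$.

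**Lemma 8.** $\sum_sd_s^*=O(1)$.

*Proof.* We have $d_0^*=0$. At level $s+1$, the change $\Delta^*$ can be nonzero only if the last bit of $b$ is $1$. It is then the average of $y$ over $3^s$ rounds minus its average over the preceding $3^{s-i}$ rounds, for some $0\le i\le s$. The value of $i$ is determined by the trailing zeros among the earlier bits of $b$. Each value $i$ has probability at most $2^{1-i}$.

As a function of $t$, this difference is a convolution of $y$ on $\mathbb Z_T$. Its Fourier multiplier vanishes at frequency zero. At a nonzero frequency $\theta\in[-\pi,\pi]$, its modulus is at most

$$
\min\Big\{2,\ \ 2\cdot3^s|\theta|,\ \ \frac{2\pi}{3^{s-i}|\theta|}\Big\}.
$$

For fixed $i$ and $\theta$, the squares of these bounds sum over $s$ to $O(i+1)$: there are $O(i+1)$ middle terms and two geometric tails. By Parseval's identity and $|y_t|\le1$,

$$
\sum_sd_s^*\le\sum_{i\ge0}2^{1-i}\,O(i+1)=O(1). \qquad ∎
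$$

By the independence of the three calls,

$$
\begin{aligned}
\Pr\mathcal E_{s+1}(t,(b,1))&=\tfrac12\Pr\mathcal E_s(t+3^s,b)\cdot\mathbb E\big[e^{\varepsilon^3(z^*-z_1)+\varepsilon^2(\Delta^*-\Delta^{*2})}\,\big|\,t\big],\\
\Pr\mathcal E_{s+1}(t,(b,0))&=\tfrac12\Pr\mathcal E_s(t+2\cdot3^s,b)\cdot\mathbb E\big[2-e^\xi\,\big|\,t\big],
\end{aligned}
$$

where $z^*,\Delta^*$ refer to the second call. Take logarithms and apply Jensen's inequality. For small $\xi$ we have $\log(2-e^\xi)\ge-\xi-2\xi^2$. Also, $\mathbb E\xi=\varepsilon^2(m_s-d_s)$. This gives

$$
2(\lambda_{s+1}-\lambda_s)\ge\varepsilon^3(R-Z_s)-\varepsilon^2d_s^*-\varepsilon^2(m_s-d_s)-2\mathbb E\xi^2 .
$$

Summing over $s<L$, and using Lemma 8 and $d_L\le1$, we obtain

$$
\varepsilon^3\sum_{s<L}(R-Z_s)\le2\log N+O(1)+\varepsilon^2\sum_{s<L}m_s-\varepsilon^2d+2\Xi. \tag{6}
$$

### Step 3. Selection pays for the variance

Since $z'=\tilde z+\Delta'$ and $\mathbb E(z_2-z_3)=0$,

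$$
Z_{s+1}-Z_s-m_{s+1}=\mathbb E\big[(a-\tfrac12)(z_2-z_3)\big].
$$

We have $|a-\frac12-\frac\xi2|\le\xi^2$. Conditional independence and the Cauchy–Schwarz inequality give

$$
\mathbb E[(z_2-z_1)(z_2-z_3)]\ge V_s-\tau_s,\qquad
\big|\mathbb E[(\Delta_2-\Delta_2^2)(z_2-z_3)]\big|\le2\sqrt{d_sv_s}.
$$

Sum over $s<L$. Using $Z_s\in[0,1]$, $m_0=0$ and $|m_L|\le1$, we get

$$
\sum_{s<L}m_s\le2-\tfrac12\varepsilon^3(V-\tau)+\varepsilon^2\sqrt{dv}+\Xi. \tag{7}
$$

Next we bound $\tau$. Both $a$ and $1-a$ are at least $\frac12(1-4\varepsilon^2)$. Given $t$, the law of $\tilde z$ is therefore at least $1-4\varepsilon^2$ times the equal mixture of the laws of $z_2$ and $z_3$. Variance is the minimum mean squared distance to a constant, so

$$
\mathbb E\,\mathrm{Var}(\tilde z\mid t)\ge(1-4\varepsilon^2)(V_s+\tau_s/4).
$$

On the other hand, $\tilde z=z'-\Delta'$ implies

$$
\mathbb E\,\mathrm{Var}(\tilde z\mid t)\le(1+\varepsilon)V_{s+1}+(1+1/\varepsilon)\,d_{s+1}.
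$$

Summing these inequalities, with $V_L\le1$, gives $\tau=O(1+\varepsilon V+d/\varepsilon)$. Since $V\le v/2$, for small $\varepsilon$ we have

$$
V-\tau=\tfrac12v-\tfrac32\tau\ \ge\ \tfrac14v-O(1+d/\varepsilon).
$$

Insert this into (7), and then insert (7) into (6). Using (5) and $\varepsilon^4\sqrt{dv}\le\varepsilon^{5/2}d+\varepsilon^{11/2}v$, we obtain

$$
\varepsilon^3\sum_{s<L}(R-Z_s)\le2\log N+O(1)-\varepsilon^2d-\tfrac18\varepsilon^5v+O\big(\varepsilon^{5/2}d+\varepsilon^{11/2}v\big). \tag{8}
$$

### Step 4. From scores to collected rewards

For a run, put $G=z-X$. Let $F_s=\mathbb EG^2$ at level $s$, so that $F_0=0$. Inside $\mathrm{Run}(s+1)$, write $G_1,G_2,G_3$ for the values of the three calls, and $G'=z'-X'$.

The last third of this run has average reward $z'-(1-K)G_3$. Hence

$$
3G'=(2z'-z_1-z_2)+G_1+G_2+(1-K)G_3. \tag{9}
$$

The first term on the right is at most $2|\Delta'|+2|z_3-z_2|+|z_2-z_1|$ in absolute value. For small $\varepsilon$ we always have $1-a\le0.64$, so $\mathbb E[(1-K)G_3^2]\le0.64F_s$. Taking $L^2$ norms in (9) gives

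$$
\sqrt{F_{s+1}}\le\frac{2.8}{3}\sqrt{F_s}+O\big(\sqrt{v_s+d_{s+1}}\big).
$$

By Minkowski's inequality over $s$, it follows that $F:=\sum_{s\le L}F_s=O(v+d)$.

Taking expectations in (9) gives

$$
3(Z_{s+1}-Y_{s+1})=2(Z_{s+1}-Z_s)+\tfrac52(Z_s-Y_s)-\mathbb E\big[(a-\tfrac12)G_3\big].
$$

Sum over $s<L$. Using $|a-\frac12|\le|\xi|$ and the Cauchy–Schwarz inequality,

$$
\sum_{s<L}(Z_s-Y_s)\le O(1)+2\sqrt{\Xi F}.
$$

Since $2\varepsilon^3\sqrt{\Xi F}\le\Xi+\varepsilon^6F$, inequality (5) yields

$$
\varepsilon^3\sum_{s<L}(Z_s-Y_s)\le O\big(1+\varepsilon^4d+\varepsilon^6v\big). \tag{10}
$$

### Step 5. Putting it together

Add (8) and (10). For a sufficiently small absolute constant $\varepsilon$, the total coefficients of $d$ and of $v$ are negative. Dropping these terms leaves

$$
\sum_{s<L}(R-Y_s)\le\varepsilon^{-3}\big(2\log N+O(1)\big).
$$

Substituting into (4), with $N=kS\ge2$ and $L=\Theta(\log T)$, proves Theorem 2. ∎
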